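# A Direct Proof of Convergence for Exact Penalty Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact penalty Bayesian optimization (EPBO) minimizes an expensive black-box function subject to unknown equality and inequality constraints. The main result of Lu and Paulson (2022) states that, on a finite design space, its recommendation converges to a constrained global minimizer with probability at least $1-\delta$. Their proof passes through a cumulative regret bound and estimates of the maximum information gain. We give a short proof that uses no confidence event, regret bound, or information gain. It needs only the formula for a Gaussian posterior and the strong law of large numbers. It also proves more: with probability one, the recommendation is exactly optimal after finitely many iterations, for every objective and constraint function and every exploration parameter tending to infinity. We also give a short, self-contained proof of the regret bound itself.

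*Keywords:* Bayesian optimization; Gaussian processes; Exact penalty functions; Consistency.

## 1. INTRODUCTION

In many design problems, both the cost and the feasibility of a design can be learned only through a noisy and expensive experiment. Bayesian optimization (BO) fits a Gaussian process (GP) to each unknown function and chooses the next experiment by optimizing an acquisition function. The EPBO method of Lu and Paulson (2022) builds its acquisition function by inserting lower confidence bounds into an $\ell_1$ penalty function. They prove a cumulative regret bound (their Theorem 1) and deduce from it their main result, convergence to the constrained global minimum (their Theorem 2).

Convergence proofs for BO are mostly of two kinds, which we call *regret-based* and *coverage-based*. Regret-based proofs follow Srinivas et al. (2012). They construct simultaneous confidence intervals, bound the regret by the interval widths, bound the widths by the maximum information gain, and show that this gain grows slowly. The original analysis of EPBO takes this route, as do the analyses of its successors (Xu et al., 2023; Lu and Paulson, 2023).

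Coverage-based proofs show instead that no part of the design space is ignored forever. Vazquez and Bect (2010) do this for noiseless expected improvement, by comparing the acquisition value at a neglected point with its value along the sampled sequence. Frazier et al. (2009) prove consistency of the knowledge-gradient policy for finitely many correlated alternatives, and Frazier and Powell (2011) give a general condition under which every alternative is sampled infinitely often. For independent arms, it is also folklore that a diverging confidence bonus forces every arm to be tried.

In this paper, we give a coverage-based proof for EPBO. The strategy comes from the works just cited, most directly Vazquez and Bect (2010), but none of their results is needed. The key observation is that *the penalty term in the EPBO acquisition function stays bounded, while the exploration weight on the objective diverges*. The constraints therefore drop out of the argument, and one matrix identity does the rest. We know of no earlier convergence proof for EPBO that avoids the regret bound.

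We keep the theorem numbers of Lu and Paulson (2022). The new proof is in Section 4.3 and does not depend on Section 4.2. The regret bound is proved separately in Appendix A. That proof retains the mechanism of Srinivas et al. (2012), and its simplification lies in the treatment of the constraints.

*Notation:* We write $a^+=\max\{a,0\}$, applied componentwise to vectors. Functions on a finite set $\Omega$ are identified with vectors in $\mathbb R^{\Omega}$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite.

## 2. PROBLEM FORMULATION

Consider the problem

$$\min_{x\in\Omega}\{f(x)\ \text{ s.t. }\ h(x)=0,\ g(x)\le 0\},\tag{1}$$

with $p$ equality and $m$ inequality constraints. Setting $c=(h,-h,g)$, we write the constraints as $c_i(x)\le0$ for $i=1,\dots,n_c$, where $n_c=2p+m$. Let $\mathcal F$ be the list consisting of $f$ and the components of $h$ and $g$, and let $\mathcal F_c=(f,c_1,\dots,c_{n_c})$.

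**Assumption 1.** The set $\Omega\subset\mathbb R^d$ is finite and nonempty.

**Assumption 2.** The algorithm models each $v\in\mathcal F$ by a GP with a fixed prior mean $\mu_{v,0}$ and a fixed kernel $k_v$ whose matrix $K_v=[k_v(x,x')]_{x,x'\in\Omega}$ is nonsingular.

**Assumption 3.** Evaluating $x_t$ returns $y_{v,t}=v(x_t)+\epsilon_{v,t}$ for each $v\in\mathcal F$. The errors are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, independent of the unknown functions.

This is the setting of the original theorems. Their exploration parameter contains $\log|\Omega|$, so both require a finite domain (Lu and Paulson, 2022, Remark 2). Their kernels are Matérn or squared exponential. Such a kernel has a positive spectral density $S$, so Assumption 2 holds:

$$a^\top K_va=\int\Big|\sum_{x\in\Omega} a_xe^{\mathrm i\omega^\top x}\Big|^2S(\omega)\,d\omega>0\qquad\text{for }a\neq0 .$$

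Singular kernels are covered in Remark 4.

## 3. THE EXACT PENALTY BAYESIAN OPTIMIZATION (EPBO) ALGORITHM

### 3.1 Gaussian process regression

After evaluations at $x_1,\dots,x_t$, let $E_t$ be the $t\times|\Omega|$ matrix whose $s$th row is the indicator of $x_s$. Put $K_{v,t}=E_tK_vE_t^\top$ and $Y_{v,t}=(y_{v,1},\dots,y_{v,t})^\top$. The usual GP regression formulas for the posterior mean and covariance are

$$\mu_{v,t}=\mu_{v,0}+K_vE_t^\top(K_{v,t}+\sigma^2I)^{-1}(Y_{v,t}-E_t\mu_{v,0}),\tag{2a}$$

$$\Sigma_{v,t}=K_v-K_vE_t^\top(K_{v,t}+\sigma^2I)^{-1}E_tK_v.\tag{2b}$$

The posterior variance is $\sigma_{v,t}^2(x)=[\Sigma_{v,t}]_{xx}$. The model for $-h_i$ is the negative of the model for $h_i$, so (2) applies to every $v\in\mathcal F_c$.

Let $n_t(x)$ be the number of visits to $x$ in the first $t$ iterations, and let $N_t=E_t^\top E_t=\operatorname{diag}(n_t)$. Let $\bar y_{v,t}(x)$ be the average of the observations of $v$ at $x$, set to zero if there are none. Then $E_t^\top Y_{v,t}=N_t\bar y_{v,t}$, and the Woodbury identity turns (2) into its familiar precision form

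$$\Sigma_{v,t}=(K_v^{-1}+\sigma^{-2}N_t)^{-1},\tag{3a}$$

$$\mu_{v,t}=\mu_{v,0}+\sigma^{-2}\Sigma_{v,t}N_t\,(\bar y_{v,t}-\mu_{v,0}).\tag{3b}$$

These are algebraic identities, valid for any sample points and any data.

### 3.2 The EPBO algorithm

Given a penalty weight $\rho\ge0$ and exploration parameters $\beta_1,\beta_2,\ldots\ge0$, define

$$l_{v,t}=\mu_{v,t}-\beta_{t+1}^{1/2}\sigma_{v,t},\qquad \alpha_t=l_{f,t}+\rho\sum_{i=1}^{n_c}l_{c_i,t}^+.\tag{4}$$

For $t=0,1,\dots$, EPBO selects

$$x_{t+1}\in\operatorname*{argmin}_{x\in\Omega}\alpha_t(x),\tag{5}$$

evaluates all the functions there, and updates the models. Ties are broken by any rule based on the past data.

The index of $\beta$ follows equation (8) and the appendix of Lu and Paulson (2022). They write the contribution of an equality constraint as $(|\mu|-b)^+$, where $b\geq0$ is the confidence half-width. This equals $(\mu-b)^++(-\mu-b)^+$, so their acquisition function is exactly (4).

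## 4. ESTABLISHING CONVERGENCE OF EPBO

### 4.1 Exact penalty functions and regret

Define the penalty function and its minimum by

$$P(x)=f(x)+\rho\|c^+(x)\|_1,\qquad P_{\min}=\min_{x\in\Omega}P(x).\tag{6}$$

Exactness of this penalty is classical (Di Pillo and Grippo, 1989). On a finite set it requires no constraint qualification.

**Proposition 1.** Let Assumption 1 hold and let (1) have a solution $x^\star$. There is a $\bar\rho>0$ such that, for every $\rho\ge\bar\rho$, the minimizers of $P$ are exactly the global solutions of (1).

*Proof:* At feasible points, $P=f$. At each of the finitely many infeasible points, $P(x)>f(x^\star)$ once $\rho$ is large enough. ■

We measure cumulative regret by

$$R_T=\sum_{t=1}^T\big(P(x_t)-P_{\min}\big).\tag{7}$$

Lu and Paulson use $R_{EP,T}=\sum_{t\le T}(P(x_t)-f(x^\star))$. Whenever $x^\star$ exists, $P_{\min}\le P(x^\star)=f(x^\star)$. Thus $R_{EP,T}\le R_T$ for every $\rho\ge0$, and any upper bound on (7) applies to their regret.

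### 4.2 Upper bound on the penalty-based regret

**Definition 1.** The *maximum information gain* of $v\in\mathcal F_c$ and its scaled version are

$$\gamma_{v,T}=\max_{z_1,\dots,z_T\in\Omega}\tfrac12\log\det\big(I+\sigma^{-2}[k_v(z_i,z_j)]_{i,j=1}^T\big),\qquad \tilde\gamma_{v,T}=\frac{8\gamma_{v,T}}{\log(1+\sigma^{-2})}.$$

**Theorem 1.** Let Assumptions 1 and 3 hold. Suppose the functions in $\mathcal F$ are drawn independently from the GP priors used by EPBO, with possibly singular kernels satisfying $k_v(x,x)\le1$. Fix $\rho\ge0$ and $\delta\in(0,1)$, and set $\beta_t=2\log\big(|\mathcal F_c||\Omega|t^2\pi^2/(6\delta)\big)$. With probability at least $1-\delta$, for all $T\ge1$,

$$R_T\le\sqrt{T\beta_T}\,\Big(\sqrt{\tilde\gamma_{f,T}}+\rho\sum_{i=1}^{n_c}\sqrt{\tilde\gamma_{c_i,T}}\Big)\le\sqrt{T\beta_T\Psi_T(\rho)},\tag{8}$$

where

$$\Psi_T(\rho)=\tilde\gamma_{f,T}+2\rho\sum_{i=1}^{n_c}\sqrt{\tilde\gamma_{f,T}\tilde\gamma_{c_i,T}}+n_c\rho^2\sum_{i=1}^{n_c}\tilde\gamma_{c_i,T}.$$

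*Proof:* See Appendix A. ■

*Remark 1.* The rightmost expression in (8) is the bound of Lu and Paulson. We have made explicit two conventions on which their proof relies. Points may repeat in Definition 1, as they must when $T>|\Omega|$. The normalization $k_v(x,x)\le1$ is inherited from Srinivas et al. (2012), and Section 5 shows that the stated bound fails without it.

### 4.3 Convergence to the constrained global minimum

Following Lu and Paulson, the recommendation after $T$ iterations is the best sampled point:

$$x_T^r\in\operatorname*{argmin}_{x\in\{x_1,\dots,x_T\}}P(x).\tag{9}$$

**Theorem 2.** Let Assumptions 1–3 hold, let $f,h,g$ be arbitrary functions on $\Omega$, let $\rho\geq0$, and let $\beta_t\to\infty$. With probability one, EPBO samples every point of $\Omega$, so that $x_T^r$ minimizes $P$ over $\Omega$ for all sufficiently large $T$. In particular, if (1) is feasible and $\rho\ge\bar\rho$, then with probability one $x^r_T$ is a global solution of (1) for all sufficiently large $T$.

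*Proof:* Everything follows from the matrix

$$W_{v,t}:=\sigma^{-2}\Sigma_{v,t}N_t=I-\Sigma_{v,t}K_v^{-1},\tag{10}$$

where the equality is (3a). Since $0\preceq\Sigma_{v,t}\preceq K_v$, the right-hand side shows that $W_{v,t}$ is bounded in $t$.

*Step 1: the acquisition function is the objective's exploration term plus a bounded term.* Draw the noise in advance as one i.i.d. list for each $v\in\mathcal F$ and $x\in\Omega$, and use the $j$th entry at the $j$th visit to $x$. Each evaluation still receives fresh noise, so the law of the run is unchanged. By the strong law of large numbers, the running averages of these finitely many lists are almost surely bounded. Fix such an outcome.

Every $\bar y_{v,t}$ is then bounded in $t$, and hence so is $\mu_{v,t}=\mu_{v,0}+W_{v,t}(\bar y_{v,t}-\mu_{v,0})$. Because $0\le l^+_{c_i,t}\le|\mu_{c_i,t}|$, there is an $M<\infty$ with

$$\big|\alpha_t(x)+\beta_{t+1}^{1/2}\sigma_{f,t}(x)\big|\le M\qquad\text{for all } t\ge0,\ x\in\Omega.\tag{11}$$

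*Step 2: the variance at the selected point tends to zero.* For each $j$, at most $j|\Omega|$ iterations select a point with fewer than $j$ earlier visits. Hence $n_t(x_{t+1})\to\infty$. The products $n_t(x)\sigma^2_{f,t}(x)=\sigma^2[W_{f,t}]_{xx}$ are bounded, so $\sigma_{f,t}(x_{t+1})\to0$.

*Step 3: every point is sampled.* Since $x_{t+1}$ minimizes $\alpha_t$, (11) gives

$$\max_{x\in\Omega}\sigma_{f,t}(x)\le\sigma_{f,t}(x_{t+1})+2M\beta_{t+1}^{-1/2}\longrightarrow0.$$

The positive semidefinite matrix $\Sigma_{f,t}$ therefore tends to zero, and (10) gives $\sigma^{-2}\Sigma_{f,t}N_t\to I$. So $N_t=\operatorname{diag}(n_t)$ is invertible for large $t$, which means that every point has been sampled. From then on, (9) minimizes $P$ over all of $\Omega$. Proposition 1 gives the last assertion. ■

*Remark 2.* Theorem 2 contains the main result of Lu and Paulson (2022). Their $\beta_t$ tends to infinity, and the probability-one event in Step 1 involves only the noise lists. The conclusion therefore holds for all $\rho\ge\bar\rho$ at once, and also when $f,h,g$ are drawn from the GP priors.

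Having the result for every fixed instance matters for equality constraints. A nondegenerate Gaussian $h_i$ almost surely has no zero on a finite set. The feasible instances then have prior probability zero, so a guarantee under the prior says nothing about them. Theorem 2 applies to each of them.

*Remark 3.* Rule (9) uses the true function values, but this is not essential. Step 3 gives $n_t(x)\sigma^2_{f,t}(x)\to\sigma^2$ and $\sigma_{f,t}(x)\to0$, so $n_t(x)\to\infty$ for every $x$. Hence $\bar y_{v,t}\to v$ almost surely. As $\Omega$ is finite, Theorem 2 remains true when (9) is computed from the observed averages.

*Remark 4.* If singular priors are admitted, the original conclusion follows under the hypotheses of Theorem 1. The kernel matrices in Definition 1 have rank at most $|\Omega|$ and trace at most $T$, so $\gamma_{v,T}\le\frac12|\Omega|\log(1+\sigma^{-2}T)$. With probability at least $1-\delta$, (8) then gives $R_T=o(T)$. On that event a minimizer of $P$ is sampled, since otherwise $R_T$ would grow linearly. All later recommendations minimize $P$.

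## 5. ILLUSTRATIVE EXAMPLE

A two-point problem explains two of the hypotheses above. Take $\Omega=\{a,b\}$, no constraints, zero prior mean, and $K_f=\kappa I$. Break the initial tie in favor of $a$.

*A constant exploration parameter does not suffice in Theorem 2.* Let $\kappa=1$, $\beta_t\equiv\beta$, $f(a)=-L$, and $f(b)=-L-1$. Let $B$ be the supremum of the running noise averages at $a$, which is almost surely finite. As long as only $a$ has been sampled, $\alpha_t(b)=-\sqrt\beta$. If $L>B+(1+\sigma^2)\sqrt\beta$, then for every such $t\ge1$,

$$\alpha_t(a)\le\frac{t}{t+\sigma^2}(B-L)<-\sqrt\beta.$$

The minimizer $b$ is then never sampled. The probability of this event tends to one as $L\to\infty$.

*The variance normalization is needed in Theorem 1.* Draw $f$ from the prior. Then $R_1=(f(a)-f(b))^+$ is distributed as $\sqrt{2\kappa}\,Z^+$ with $Z$ standard normal, while the bound (8) at $T=1$ is $O(\sqrt{\log\kappa})$. As $\kappa\to\infty$, that bound fails with probability tending to $1/2$.

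## 6. CONCLUSIONS AND FUTURE WORK

EPBO converges on a finite design space because a bounded penalty cannot offset a diverging exploration weight. Identity (10) makes this observation a complete proof, with no need for the unknown functions to be samples from the prior. The argument also separates the two guarantees for EPBO. Convergence reflects only eventual coverage of the design space, whereas sample efficiency is the content of the regret bound. Our proof uses the finiteness of $\Omega$ and fixed kernels. Extending it to continuous domains and to hyperparameters estimated during the run would be natural next steps.

## REFERENCES

Di Pillo, G. and Grippo, L. (1989). Exact penalty functions in constrained optimization. *SIAM Journal on Control and Optimization*, 27(6), 1333–1360.

Frazier, P.I. and Powell, W.B. (2011). Consistency of sequential Bayesian sampling policies. *SIAM Journal on Control and Optimization*, 49(2), 712–731.

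Frazier, P., Powell, W., and Dayanik, S. (2009). The knowledge-gradient policy for correlated normal beliefs. *INFORMS Journal on Computing*, 21(4), 599–613.

Lu, C. and Paulson, J.A. (2022). No-regret Bayesian optimization with unknown equality and inequality constraints using exact penalty functions. *IFAC-PapersOnLine*, 55(7), 895–902.

Lu, C. and Paulson, J.A. (2023). No-regret constrained Bayesian optimization of noisy and expensive hybrid models using differentiable quantile function approximations. *arXiv:2305.03824*.

Srinivas, N., Krause, A., Kakade, S.M., and Seeger, M.W. (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 58(5), 3250–3265.

Vazquez, E. and Bect, J. (2010). Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *Journal of Statistical Planning and Inference*, 140(11), 3088–3095.

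Xu, W., Jiang, Y., Svetozarevic, B., and Jones, C.N. (2023). Constrained efficient global optimization of expensive black-box functions. In *International Conference on Machine Learning*.

## Appendix A. PROOF OF THEOREM 1

The confidence event and the determinant estimate below are due to Srinivas et al. (2012), and we prove both in full. Two changes shorten the argument of Lu and Paulson (2022). The comparison (A.1) replaces their Lemmas 2 and 3. Summing over time for each function separately, as in Xu et al. (2023), removes their three-term expansion of the squared regret and gives the sharper middle bound in (8).

### A.1 A single iteration

Each sample point is determined by earlier data, so the likelihood is the same as for a fixed design, and it factors over $v\in\mathcal F$. Given the first $t-1$ iterations, $v(x)$ therefore has law $\mathcal N(\mu_{v,t-1}(x),\sigma^2_{v,t-1}(x))$.

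For a standard normal $Z$ with density $\varphi$ and for $b\ge0$,

$$\mathbb P\{|Z|>b\}=2\int_0^\infty\varphi(z+b)\,dz\le 2e^{-b^2/2}\int_0^\infty\varphi(z)\,dz=e^{-b^2/2}.$$

Since $\sum_{t\ge1}|\mathcal F_c||\Omega|e^{-\beta_t/2}=\delta$, a union bound shows that, with probability at least $1-\delta$,

$$0\le v-l_{v,t-1}\le2\beta_t^{1/2}\sigma_{v,t-1}\quad\text{on }\Omega,\text{ for all }t\ge1\text{ and }v\in\mathcal F_c.$$

Work on this event. The positive part is nondecreasing and 1-Lipschitz, so comparing (4) with (6) term by term gives

$$0\le P-\alpha_{t-1}\le2\beta_t^{1/2}\Big(\sigma_{f,t-1}+\rho\sum_{i=1}^{n_c}\sigma_{c_i,t-1}\Big).\tag{A.1}$$

The left inequality yields $\alpha_{t-1}(x_t)=\min_\Omega\alpha_{t-1}\le P_{\min}$. Since $\beta_t$ is increasing, the right inequality then gives, for $t\le T$,

$$P(x_t)-P_{\min}\le2\beta_T^{1/2}\Big(\sigma_{f,t-1}(x_t)+\rho\sum_{i=1}^{n_c}\sigma_{c_i,t-1}(x_t)\Big).\tag{A.2}$$

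### A.2 Summing over iterations

Fix $v\in\mathcal F_c$ and put $s_t=\sigma_{v,t-1}(x_t)\in[0,1]$. By (2b), the Schur complement of the leading $(t-1)\times(t-1)$ block of $I+\sigma^{-2}K_{v,t}$ is $1+\sigma^{-2}s_t^2$. Bernoulli's inequality, $(1+a)^u\le1+au$ for $a\ge0$ and $u\in[0,1]$, therefore gives

$$(1+\sigma^{-2})^{\sum_{t\le T}s_t^2}\le\prod_{t=1}^T(1+\sigma^{-2}s_t^2)=\det(I+\sigma^{-2}K_{v,T})\le e^{2\gamma_{v,T}}.$$

Taking logarithms shows that $4\sum_{t\le T}s_t^2\le\tilde\gamma_{v,T}$. By Cauchy–Schwarz, $2\sum_{t\le T}s_t\le\sqrt{T\tilde\gamma_{v,T}}$.

Summing (A.2) over $t\le T$ and applying this estimate to each $v$ proves the first inequality in (8). The second follows on squaring, because $\big(\sum_i\sqrt{\tilde\gamma_{c_i,T}}\big)^2\le n_c\sum_i\tilde\gamma_{c_i,T}$. ■
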